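# Private Aggregation of Trajectories Below the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many users are needed to recover a route, with differential privacy, from trajectories of $m$ points that lie on it. The known guarantee requires about $\sqrt m$ users. We show that the answer depends on *when* the users record their points. Up to logarithmic factors, it is $m^{1/2}$ for arbitrary timing, $m^{1/3}$ if no user overtakes another, and $m^{1/4}$ if every user records at regular intervals. The last bound falls to $m^{1/(2s+2)}$ for routes with $s$ bounded derivatives. For independent random timing, the answer is $m^{1/3}$ without timestamps and $m^{1/4}$ with them. In each case we give a polynomial-time algorithm that is private on all inputs, and a matching lower bound.

**Keywords:** trajectories, differential privacy, sample complexity, fingerprinting

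## 1 Introduction

Recorded trajectories make it possible to reconstruct bus lines, delivery routes and migration paths. They can also identify the people who produced them. Differential privacy (DP) [10] allows a common route to be published while each contributor's entire trajectory stays protected.

Ghazi, Kamal, Kumar, Manurangsi and Zhang [15] introduced this aggregation task. In their model, each of $n$ users reports $m$ points lying exactly on an unknown curve. Consecutive points are $O(r)$ apart, and the users are synchronized to within one step. Their algorithm recovers the curve to Fréchet distance $O(r)$ from $\tilde O(\sqrt m/\epsilon)$ users. The square root of the dimension is the usual price of privacy, and fingerprinting arguments [5, 18] show that it cannot be avoided for general data.

Their analysis gains nothing from the points being exact. As they note, it survives displacing the points by $O(r)$. But exact samples are far from general data, since two users then differ only in the moments at which they record. This suggests a question: *how does the number of users needed depend on the way their clocks are related?*

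### 1.1 Our Contributions

Suppose that the curve $C$ has speed at most $r$, and that the $j$th point of user $i$ is $C(j-1+u^i_j)$ for an *offset* $u^i_j\in[0,1)$. Table 1 answers the question for four kinds of offsets.

| Offsets | Without timestamps | With timestamps |
|---|---|---|
| Arbitrary | $m^{1/2}$ | $m^{1/2}$ |
| Ordered (no overtaking) | $m^{1/3}$ | $m^{1/3}$ |
| Steady (one offset per user) | $m^{1/4}$ | $m^{1/4}$ |
| Steady, $s$ bounded derivatives | $m^{1/(2s+2)}$ | $m^{1/(2s+2)}$ |
| Independent and uniform | $m^{1/3}$ | $m^{1/4}$ |

**Table 1.** Users necessary and sufficient for Fréchet error $O(r)$, up to logarithmic factors, for constant $\epsilon$ and polynomially small $\delta$. The first row is essentially known [15, 18].

Ordered offsets describe trains on one track. Steady offsets describe receivers with a common sampling rate and arbitrary phases. The bus trajectories in the experiments of [15] are also generated with one shift per user.

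For the first four rows we determine the whole trade-off. If the table entry is $m^{1/\alpha}$ and $n\epsilon$ is at least polylogarithmic, the optimal error is
$$\tilde\Theta\Big(r+r\,\big(m/(n\epsilon)^{\alpha}\big)^{1/3}\Big).$$

The algorithm of [15] uses the closeness of consecutive *points* of one trajectory. Our first algorithm uses the closeness of consecutive *users*. With steady offsets, a typical user is within about $r/n$ of another user along the entire route. If we average with random weights, removing a user can be explained by slightly larger weights on nearby users. Independent noise is needed only for the residual, which is about $n$ times smaller than before. The error $r\sqrt m/n$ thus becomes $r\sqrt m/n^2$. To achieve error $O(r)$, the algorithm need not know which of the four rows applies.

With independent offsets, no two users need be that close, and we use a different algorithm. Without timestamps, it releases the maximum of each coordinate. A user affects only about $m/n$ of these maxima, each by about $r/n$. The main task is to turn this typical behavior into a worst-case privacy guarantee.

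All lower bounds follow from one tracing lemma. It also applies to distributions whose support moves with the parameter, as happens with exact samples.

### 1.2 Related Work

The closest work is [15]. Averaging with FriendlyCore [22] also incurs a $\sqrt m$ dependence. We know of no earlier $o(\sqrt m)$ guarantee for the models of Table 1. Private functional mean estimation [6, 23] treats discretely sampled curves, but with measurement noise. The support of a single uniform distribution is privately estimated in [17].

Noise shaped by the empirical covariance is due to Brown et al. [3], and was made efficient in [4, 16] by stably suppressing outlying points. Those results need more users than dimensions. Our weights use ridge leverage scores [7] and a contraction modeled on the Lewis weight iteration of Cohen and Peng [8].

Private subspace estimation [19, 21] avoids dependence on the dimension when the singular values have a large gap, which our data need not have. Dagan et al. [9] obtain a bound with a $d^{1/4}$ term for unknown covariance in dimension $d$. Another of their terms is the sum of the coordinates' standard deviations divided by the error, which is of order $\sqrt m$ here. Gaucher et al. [14] show that some dependence on the dimension is unavoidable when the covariance is unknown.

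Our second algorithm follows propose-test-release [11], with an outlier filter in the spirit of [22] and nested thresholds as in [4]. Our lower bounds use the in-sample versus out-of-sample comparison of [5, 13] and the arcsine prior of Tardos [20]. The instance for ordered offsets has the threshold pattern of the Boneh–Shaw code [1], whose length is likewise cubic in the number of users.

### 1.3 Organization

Section 2 collects the tools we need. Section 3 gives the algorithms and proves their privacy, and Section 4 proves their utility. Section 5 contains the lower bounds, and Section 6 discusses what remains open.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, $\|\cdot\|$ for the Euclidean norm, and $\preceq$ for the positive semidefinite order. Throughout, $\epsilon\in(0,1]$, $\delta\in(0,1/20]$ and $\Lambda=\ln(2/\delta)$.

The notation $\tilde O$ hides factors polylogarithmic in $m,n,1/\epsilon,1/\delta$ and in $1/\rho$, where $\rho$ is a resolution parameter introduced below. Hidden constants and exponents may depend on the smoothness $s$.

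### 2.1 Differential Privacy

Two datasets are *neighbors* if one is obtained from the other by adding a user.

**Definition 1** ([10, 12]). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in E]\le e^\epsilon\Pr[\mathcal A(X')\in E]+\delta$ for all neighbors $X,X'$ and all events $E$.

We use the following standard facts [12].

- Privacy parameters add under composition.
- Datasets that are $k$ steps apart satisfy the inequality with parameters $(k\epsilon,ke^{k\epsilon}\delta)$.
- Laplace noise of scale $1/\epsilon$ makes a function of sensitivity 1 $\epsilon$-DP.
- Gaussian noise of standard deviation $\Delta\sqrt{2\ln(1.25/\delta)}/\epsilon$ makes two vectors at distance at most $\Delta$ $(\epsilon,\delta)$-indistinguishable.

**Theorem 2** (Sparse vector technique; see [15, Theorem 5]). Given functions $f_1,\dots,f_k$ of sensitivity $\Delta$, the $\epsilon$-DP algorithm AboveThreshold returns an index $l^*\in[k+1]$. With probability $0.99$, we have $f_l<0$ for all $l<l^*$, and $f_{l^*}\ge-O(\Delta\log(2k)/\epsilon)$ if $l^*\le k$.

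We also need to compare Gaussians with different covariances. Bounds of this kind appear in [3], and Appendix A proves the version we use.

**Lemma 3.** Let $0\prec\Sigma\preceq\Sigma'$. Suppose that
$$\operatorname{tr}\big(\Sigma'^{-1}(\Sigma'-\Sigma)\big)\le\frac{\epsilon}{64\Lambda}\qquad\text{and}\qquad\|\Sigma'^{-1/2}(\mu-\mu')\|\le\frac{\epsilon}{8\sqrt\Lambda}.$$
Then $\mathcal N(\mu,\Sigma)$ and $\mathcal N(\mu',\Sigma')$ are $(\epsilon/2,\delta)$-indistinguishable.

### 2.2 Trajectories and Curves

A *trajectory* is a sequence of points in $[-R,R]^2$, identified with the polygonal curve through them. The *Fréchet distance* $F(C,C')$ is the infimum, over monotone surjective reparameterizations of the two curves, of their largest pointwise distance.

**Observation 4.** Let $C:[0,m]\to\mathbb R^2$ be $r$-Lipschitz and let $b\in[m]$. If $\|\hat p_k-C((k-1)b)\|\le\eta$ for $k=1,\dots,\lceil m/b\rceil$, then $F(C,\hat{\mathbf p})\le\eta+br$.

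*Proof.* Let $\hat{\mathbf p}$ visit $\hat p_k$ at time $(k-1)b$, moving linearly in between and resting at the end. At time $t$, its position is a convex combination of points within $\eta+br$ of $C(t)$. ∎

## 3 Algorithms

This section makes no assumption on the input trajectories.

### 3.1 Noise Shaped by the Data

Rescale so that $R=1$. Given a *stride* $b$, keep points $1,1+b,1+2b,\dots$ of each trajectory. User $i$ then holds a vector $x_i\in[-1,1]^d$, where $d=2\lceil m/b\rceil$. Put $v_i=(1,x_i)$, with the new coordinate indexed by $0$. For a resolution $\rho\in(0,1]$, set
$$L=2\ln\frac{200\Lambda(d+1)}{\epsilon\rho^2},\qquad\gamma=\frac{\epsilon}{200L\Lambda},\qquad\theta=1-\frac1L,\qquad\kappa=4\sqrt{L/\epsilon}.$$
Since $L\le e^{L/2}$, we have $(d+1)/\rho^2\le\gamma e^L$.

We reduce the weight of any user whose vector is poorly explained by the others. For $\lambda\ge\rho^2$, consider the equations
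$$M=\lambda I+\sum_iw_iv_iv_i^\top,\qquad\ell_i=v_i^\top M^{-1}v_i,\qquad w_i=\min\{1,(\gamma/\ell_i)^\theta\}.\tag{1}$$
Read from left to right, they define a continuous, order-preserving map on weight vectors. Its iterates from the all-ones vector therefore decrease to a solution, which we call $w(\lambda)$. Since $\ell_i\le(d+1)/\lambda\le\gamma e^L$, this solution satisfies
$$w_i\ell_i\le e\gamma\ \text{ for all }i,\qquad w_i\ell_i\ge\gamma\ \text{ whenever }w_i<1.\tag{2}$$

**Fig. 1.** Algorithm ShapedGaussian.

1. Let $k=\lceil2L\rceil+1$. Let $\lambda_l=2^{l-1}\rho^2$ and $f_l=\sum_i\big(w_i(\lambda_l)-3/4\big)$.
2. Run AboveThreshold on $f_1,\dots,f_k$ with sensitivity $7L$ and privacy parameter $\epsilon/2$, obtaining $l^*$.
3. Let $w$ and $M$ be the solution for $\lambda=\lambda_{l^*}$, and let $\mu=\sum_iw_iv_i$.
4. Draw $Y\sim\mathcal N(\mu,\kappa^2M)$.
5. Return $\hat x=(Y_1,\dots,Y_d)/Y_0$, clipped to $[-1,1]^d$ and read as a trajectory.

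Step 4 amounts to perturbing each weight by $\mathcal N(0,\kappa^2w_i)$ and adding independent noise of variance $\kappa^2\lambda$ to each coordinate. The danger for privacy is that a new user raises other users' weights, which raises further weights in turn. The exponent $\theta<1$ keeps this effect bounded.

**Lemma 5.** Fix $\lambda\ge\rho^2$, add a user $0$, and mark the resulting quantities with primes. Then $M\preceq M'$, and
$$\Phi:=\operatorname{tr}\big(M'^{-1}(M'-M)\big)\le e\gamma L,\qquad\sum_{i\ne0}|w_i'-w_i|\le2eL,\qquad\|M'^{-1/2}(\mu'-\mu)\|\le6L\sqrt\gamma.$$

*Proof.* Induction over the iterates gives $w_i'\ge w_i$ for $i\neq0$. Hence $M\preceq M'$ and $\ell_i'\le\ell_i$. By (1) and concavity,
$$w_i'/w_i\le(\ell_i/\ell_i')^\theta\le1+\theta(\ell_i/\ell_i'-1),$$
so $(w_i'-w_i)\ell_i'\le\theta w_i(\ell_i-\ell_i')$. Moreover,
$$\sum_{i\ne0}w_i(\ell_i-\ell_i')=\operatorname{tr}\big((M-\lambda I)(M^{-1}-M'^{-1})\big)\le\operatorname{tr}\big(M(M^{-1}-M'^{-1})\big)=\Phi.$$
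Together with (2), this gives
$$\Phi=w_0'\ell_0'+\sum_{i\ne0}(w_i'-w_i)\ell_i'\le e\gamma+\theta\Phi,$$
which is the first bound.

In particular $\Phi\le1/2$, so $M\succeq M'/2$ and $\ell_i'\ge\ell_i/2$. An old user whose weight changes has $w_i<1$, and therefore $\ell_i'\ge\gamma/2$. It follows that $\sum_{i\ne0}(w_i'-w_i)\le2\Phi/\gamma\le2eL$. Similarly,
$$\|M'^{-1/2}(\mu'-\mu)\|\le w_0'\sqrt{\ell_0'}+\sum_{i\ne0}(w_i'-w_i)\sqrt{\ell_i'}\le\sqrt{e\gamma}+\Phi\sqrt{2/\gamma}\le6L\sqrt\gamma.\qquad∎$$

**Lemma 6.** ShapedGaussian is $(\epsilon,\delta)$-DP.

*Proof.* By Lemma 5, each $f_l$ has sensitivity at most $3/4+2eL\le7L$, so Step 2 is $(\epsilon/2)$-DP. Our parameters satisfy $e\gamma L\le\epsilon/(64\Lambda)$ and $6L\sqrt\gamma/\kappa\le\epsilon/(8\sqrt\Lambda)$. For each fixed $\lambda$, Lemmas 3 and 5 then show that Step 4 is $(\epsilon/2,\delta)$-DP. Composition finishes the proof. ∎

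The weights can be computed efficiently. If an iterate lies between $w$ and $aw$, the next lies between $w$ and $a^\theta w$. Initially we may take $a=e^L$, so $O(L\log(L/\xi))$ iterations give relative error $\xi$. This changes the laws of Steps 2 and 4 by $O(\xi(kn+d))$ in total variation, which can be absorbed into $\delta$. The running time is therefore polynomial.

### 3.2 Releasing Unions

Our second algorithm turns the record of user $i$ into sets $S_{i,1},\dots,S_{i,d}$ of finite measure, which we choose in Section 4.3. For a set $I$ of users, let $U(I)\in\mathbb R^d$ have as its $a$th entry the measure of $\bigcup_{i\in I}S_{i,a}$.

The *depth* of a point in coordinate $a$ is the number of users of the dataset $X$ whose $a$th set contains it. Let $e_k^X(i)\in\mathbb R^d$ have as its $a$th entry the measure of the points of $S_{i,a}$ of depth at most $k$. Given a bound $B$, define the set of *exposed* users
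$$Z_k(X)=\{i\in X:\|e_k^X(i)\|>B\}.$$

**Fig. 2.** Algorithm FilteredUnion.

1. Let $T=\lceil(4/\epsilon)\ln(1/\delta)\rceil+2$.
2. Let $\mathrm{score}(X)$ be the least $k\in\{0,\dots,T\}$ with $|Z_{2T-k}(X)|\le k$, or $T$ if there is none.
3. If $\mathrm{score}(X)+\mathrm{Lap}(2/\epsilon)>T/2$, return $\bot$.
4. Return $U(X\setminus Z_T(X))$ with independent Gaussian noise of standard deviation $(2TB/\epsilon)\sqrt{2\ln(2.5/\delta)}$ added to each entry.

**Lemma 7.** FilteredUnion is $(\epsilon,\delta)$-DP.

*Proof.* Let $X'=X\cup\{0\}$. The sets $Z_k$ grow with $k$. Adding a user raises each depth by at most one, so
$$Z_k(X')\setminus\{0\}\subseteq Z_k(X)\subseteq Z_{k+1}(X').$$
Thus if $k<T$ meets the condition of Step 2 for one of the datasets, then $k+1$ meets it for the other. The score therefore has sensitivity 1.

If $\mathrm{score}(X)=T$, both scores are at least $T-1$. Both runs then return $\bot$ with probability at least $1-\delta/2$, and we are done.

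Otherwise, $|Z_T(X)|\le T-1$. Let $I$ and $I'$ be the users kept in Step 4 on $X$ and $X'$. Then $I\subseteq I'$, and $X'\setminus I=Z_T(X)\cup\{0\}$ has at most $T$ members. A point covered by $I'$ but not by $I$ therefore has depth at most $T$ in $X'$. Entrywise,
$$0\le U(I')-U(I)\le\sum_{i\in I'\setminus I}e_T^{X'}(i).$$
There are at most $T$ summands, each of norm at most $B$. So Step 4 is $(\epsilon/2,\delta/2)$-indistinguishable on this pair, and composition with Step 3 proves the claim. ∎

## 4 Utility Analysis

### 4.1 Model and Assumptions

**Assumption 8.** There is an $r$-Lipschitz curve $C:[0,m]\to[-R,R]^2$, with $r\le R$, such that user $i$ holds the points $p_j^i=C(j-1+u_j^i)$ for $j\in[m]$, where $u^i_j\in[0,1)$. The offsets are of one of four kinds.

- *Arbitrary:* there is no further condition. Set $\alpha=2$.
- *Ordered:* the users can be numbered so that $u_j^1\le\dots\le u_j^n$ for every $j$. Set $\alpha=3$.
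- *Steady, with smoothness $s\ge1$:* $u_j^i$ depends only on $i$, and $C,C',\dots,C^{(s-1)}$ are $r$-Lipschitz. Set $\alpha=2s+2$.
- *Independent:* all offsets are independent and uniform. Set $\alpha=4$ if users also report their offsets as *timestamps*, and $\alpha=3$ otherwise.

We call $[j-1,j)$ the $j$th *window*. Assumption 8 implies the accuracy, synchronization and Lipschitz conditions of [15, Assumption 12]. Their fourth condition, a lower bound on the length of the first step, is not needed. Smoothness $s=1$ places no extra condition on the curve.

**Theorem 9.** Suppose that the offsets are arbitrary, ordered or steady, that $\rho\le r/R$, and that $n\epsilon$ exceeds a suitable polylogarithm. With probability at least $3/4$, the output of ShapedGaussian with stride $b$ satisfies
$$F(C,\hat{\mathbf p})\le O(br)+\tilde O\left(\frac{r\sqrt{m/b}}{(n\epsilon)^{\alpha/2}}\right).$$
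With $b=1$, the error is $O(r)$ from $\tilde O(m^{1/\alpha}/\epsilon)$ users. With $b=\lceil(m/(n\epsilon)^\alpha)^{1/3}\rceil$, it is $O(r)+\tilde O\big(r(m/(n\epsilon)^\alpha)^{1/3}\big)$.

**Theorem 10.** Suppose that the offsets are independent. With suitable sets and a suitable bound $B$, FilteredUnion runs in polynomial time and gives error $O(r)$ with probability at least $3/4$ from $\tilde O(m^{1/\alpha}/\epsilon^3)$ users.

The parameters in Theorem 10 use public values of $r$ and, up to a constant factor, $n$. Wrong values affect utility but not privacy.

### 4.2 Ordered and Steady Offsets

We first bound the error on any dataset in terms of its distance from a subspace. Let $\tau_J$ be the smallest root-mean-square distance of $x_1,\dots,x_n$ from a linear subspace of dimension at most $J$.

**Lemma 11.** Suppose that $n\ge c_0L(L+\Lambda)/\epsilon$ for a large constant $c_0$. Let $J=\lfloor\gamma n/8\rfloor-1$ and $\Delta=\max_{i,i'}\|x_i-x_{i'}\|_\infty$. With probability at least $3/4$, some convex combination $\bar x$ of the $x_i$ satisfies
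$$\|\hat x-\bar x\|_\infty=O\left(\Delta+\rho+\frac{L^{3/2}\sqrt\Lambda}{n\epsilon}\,\tau_J\right).$$

*Proof.* Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $\sum_iw_iv_iv_i^\top$. The $v_i$ have total squared distance at most $n\tau_J^2$ from a subspace of dimension at most $J+1$. Hence $\sum_{a>J+1}\nu_a\le n\tau_J^2$, and
$$\sum_iw_i\ell_i=\sum_a\frac{\nu_a}{\nu_a+\lambda}\le J+1+\frac{n\tau_J^2}{\lambda}.$$
If $\lambda_l\ge8\tau_J^2/\gamma$, this is at most $\gamma n/4$. By (2), at most $n/4$ weights are then below 1, so $f_l\ge0$. We also have $f_k\ge0$, because $\lambda_k\ge(d+1)/\gamma$ makes every weight equal to 1. Theorem 2 now gives, with probability $0.99$,
$$\lambda\le\max\{\rho^2,16\tau_J^2/\gamma\}\qquad\text{and}\qquad W:=\sum_iw_i\ge n/2.\tag{3}$$

Let $\bar x=\sum_iw_ix_i/W$. We claim that, given (3), with probability $0.9$,
$$\|\hat x-\bar x\|_\infty=O\big(\kappa\sqrt{\log d}\,(\Delta/\sqrt n+\sqrt\lambda/n)\big).\tag{4}$$
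If $\kappa\sqrt\lambda\ge n/100$, this holds because of the clipping.

Otherwise, $Y_0\sim\mathcal N(W,\kappa^2(W+\lambda))$ is at least $n/4$ with probability $0.99$, by Chebyshev's inequality. The error in coordinate $a$ is at most $|Y_a-\bar x_aY_0|/Y_0$. Here $Y_a-\bar x_aY_0$ is a centered Gaussian of variance
$$\kappa^2\Big(\sum_iw_i(x_{i,a}-\bar x_a)^2+\lambda(1+\bar x_a^2)\Big)\le\kappa^2(n\Delta^2+2\lambda).$$
A union bound over the coordinates proves (4).

Finally, substitute (3) into (4), and use $\log d\le L$, $\kappa^2L=O(n)$ and $\kappa/\sqrt\gamma=O(L\sqrt\Lambda/\epsilon)$. ∎

**Lemma 12.** Let $m'=\lceil m/b\rceil$ and $1\le J\le n$. Then

- $\tau_J\le r\sqrt{m'}$ for arbitrary offsets;
- $\tau_J\le r\sqrt{2m'/J}$ for ordered offsets;
- $\tau_J\le r\sqrt{m'}\,(2e/J)^s$ for steady offsets, provided $J\ge s$.

*Proof.* For arbitrary offsets, use the span of $x_1$.

For ordered offsets, split the users into at most $J$ consecutive groups of size at most $2n/J$. Use the span of one vector from each group. In any window, the offsets of the groups occupy intervals whose lengths sum to at most 1, so their squared lengths also sum to at most 1. Each kept window thus contributes at most $2nr^2/J$ to the total squared distance.

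For steady offsets, all the vectors lie on the curve $u\mapsto(C(j-1+u))_j$, where $j$ ranges over the kept indices. Split $[0,1)$ into $g=\lfloor J/s\rfloor$ equal intervals. On each, take the Taylor polynomial of degree $s-1$ at the left endpoint. The coefficients span at most $sg\le J$ dimensions, and the remainder has norm at most $r\sqrt{m'}/(s!\,g^s)$. Now use $g\ge J/(2s)$ and $s!\ge(s/e)^s$. ∎

*Proof of Theorem 9.* In Lemma 11 we have $J=\tilde\Omega(n\epsilon)$ and $\Delta\le r$. Lemma 12 gives $\tau_J=O(r\sqrt{m/b}\,J^{1-\alpha/2})$ in all three cases. Every $p_j^i$ lies within $r$ of $C(j-1)$, and so does the corresponding point of $\bar x$. Observation 4 completes the proof. ∎

### 4.3 Independent Offsets

*Proof of Theorem 10.* Let $T'=T+\ln(100mn)$. Divide each window into $\lfloor n/(16T')\rfloor$ equal cells, of length $\eta=O(T'/n)$. By a Chernoff bound, with probability $0.99$ every cell contains more than $2T$ sampling times. Assume that this holds.

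We use $d=2m$ coordinates, one for each window and axis. Fix one of them. Let $f(u)$ be the corresponding component of $C(j-1+u)$, and write $u_i=u^i_j$ and $z_i=f(u_i)$.

*Without timestamps.* Give user $i$ the interval $[-R,z_i]$. The union has length $R+\max_iz_i$, which determines $f(0)$ to within $r$. The entry of $e_{2T}^X(i)$ is $\max\{0,z_i-z^*\}$, where $z^*$ is the $(2T+1)$th largest value. This is at most $r\eta$, since the cell of $u_i$ contains more than $2T$ sampling times.

The entry is nonzero for at most $2T$ users. By symmetry, a given user has a nonzero entry in a given window with probability at most $4T/n$, independently across windows. So with probability $0.99$, every user has $O(mT/n+\log n)$ nonzero entries. Then $Z_{2T}(X)$ is empty for a suitable
$$B=O\big(r\eta\sqrt{mT/n+\log n}\big).$$

*With timestamps.* Give user $i$ the planar region
$$\{(u,y):0\le u\le1,\ -3R\le y\le z_i-2r|u-u_i|\}.$$
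Every point $(u,y)$ with $-3R\le y\le f(u)-3r\eta$ is covered by all the users in the cell of $u$. Also, the region of user $i$ lies below $f(u)-r|u-u_i|$. The area of the union is thus within $3r\eta$ of $3R+\int_0^1f$, which determines $f(0)$ to within $4r$.

The same two facts show that the points of user $i$ of depth at most $2T$ satisfy
$$f(u)-3r\eta<y\le f(u)-r|u-u_i|.$$
They have area at most $9r\eta^2$. Hence $Z_{2T}(X)$ is empty for $B=9r\eta^2\sqrt{2m}$.

*Conclusion.* In both cases the score is 0. The test passes with probability at least $1-\delta/2$, and no user is discarded. With probability $0.99$, every noise term is $O(TB\sqrt{\Lambda\log(2m)}/\epsilon)$. In the two cases this is, respectively,
$$\tilde O\Big(\frac{r\sqrt m}{\epsilon^{7/2}n^{3/2}}+\frac{r}{\epsilon^3n}\Big)\qquad\text{and}\qquad\tilde O\Big(\frac{r\sqrt m}{\epsilon^4n^2}\Big).$$
Both are at most $r$ for the stated number of users, and Observation 4 applies with $b=1$. All the measures involved can be computed in polynomial time from an arrangement of $O(n)$ points or lines per coordinate. ∎

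### 4.4 Robustness to Measurement Error

Suppose that each point is also displaced arbitrarily within $[-R,R]^2$ by at most $\sigma\le r$. For $b=1$, this increases $\tau_J$ by at most $\sigma\sqrt m$ and $\Delta$ by at most $2\sigma$. The proof of Theorem 9 then gives error $O(r)$ from
$$\tilde O\left(\frac{m^{1/\alpha}+(\sigma/r)\sqrt m}{\epsilon}\right)\tag{5}$$
users, for arbitrary, ordered or steady offsets. In the last two cases, the square root is paid only for measurement error. Section 5.2 shows that both terms are necessary.

## 5 Lower Bounds

**Theorem 13.** Let $\delta\le\epsilon/m$, $n\ge2/\epsilon$, $R\ge mr$ and $A\ge1$. Fix one of the models in Assumption 8. Suppose that an $(\epsilon,\delta)$-DP algorithm has error at most $Ar$, with probability at least $3/4$, on every $n$-user instance of this model.

- For arbitrary, ordered or steady offsets, $m=O(A^3(n\epsilon)^\alpha)$, even with timestamps.
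- For independent offsets, where the probability includes the offsets, $m=O(A^4n^\alpha)$.

In the first three models, error $\Omega(r)$ is unavoidable even without privacy, for the reason given in [15]. If all offsets are zero, the curves $(0,0)$ and $(0,cr\sin^2\pi t)$ produce the same data, and both are admissible for a small constant $c$. Theorems 9, 10 and 13 therefore prove the bounds announced in Section 1.1.

### 5.1 A Tracing Lemma

We split each trajectory into blocks. A *source* for one block draws a hidden variable $\omega$, and then draws the users' records independently given $\omega$. For a bounded function $G$ of these records and a source $\mathcal P$, put
$$\mathcal V_{\mathcal P}(G)=\mathbb E\operatorname{Var}(G\mid\omega).$$
A *move of cost $c$* is a family of sources $(\mathcal P_t)_{t\in[0,1]}$ such that, for every bounded $G$, the mean $\mathbb E_{\mathcal P_t}G$ is a polynomial in $t$ and
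$$\Big|\frac{d}{dt}\mathbb E_{\mathcal P_t}G\Big|\le c\sqrt{\frac{\mathcal V_{\mathcal P_t}(G)}{t(1-t)}}\qquad(0<t<1).$$

**Lemma 14.** The following are moves.

(a) *Flip.* Each of $k$ users independently holds one of two fixed records, the second with probability $t$. The other records are fixed, and there is no hidden variable. The cost is $\sqrt k$.

(b) *Hidden flip.* The variable $\omega\in\{0,1\}^k$ has independent bits of mean $t$, and the law of the records given $\omega$ does not depend on $t$. For each $\omega$ there are events $E_1,\dots,E_k$, possibly involving auxiliary randomness, such that

- each has probability at least $1/4$;
- no two are positively correlated;
- the law of the records given $\omega$ and $E_a$ does not depend on $\omega_a$.

The cost is $4\sqrt k$.

*Proof.* For independent bits $\omega_a$ of mean $t$ and any function $\bar G$,
$$\frac d{dt}\mathbb E\,\bar G(\omega)=\frac1{t(1-t)}\sum_a\mathbb E\big[\bar G(\omega)(\omega_a-t)\big].\tag{6}$$
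For (a), let the bits be the users' choices. The sum in (6) is the covariance of $G$ with the sum of the bits, and Cauchy–Schwarz gives the claim.

For (b), let $\bar G(\omega)=\mathbb E[G\mid\omega]$ and
$$D_a(\omega)=\mathbb E[G\mid\omega,E_a]-\bar G(\omega)=\frac{\operatorname{Cov}(G,1_{E_a}\mid\omega)}{\Pr[E_a\mid\omega]}.$$
Given $\omega$, the covariance matrix $\Sigma$ of the indicators has nonpositive off-diagonal entries. Writing $|z|$ for the entrywise absolute value, we get
$$z^\top\Sigma z\le z^\top\Sigma z+|z|^\top\Sigma|z|\le2\sum_a\Sigma_{aa}z_a^2\le\|z\|^2.$$
Take $z_a=\operatorname{Cov}(G,1_{E_a}\mid\omega)$. Then
$$\|z\|^2=\operatorname{Cov}\Big(G,\sum_az_a1_{E_a}\,\Big|\,\omega\Big)\le\|z\|\sqrt{\operatorname{Var}(G\mid\omega)},$$
so $\sum_aD_a(\omega)^2\le16\operatorname{Var}(G\mid\omega)$.

Since $\bar G+D_a$ does not depend on $\omega_a$, we may replace $\bar G$ by $-D_a$ in the $a$th term of (6). By Cauchy–Schwarz, the sum is at most $\sqrt{16\mathcal V_{\mathcal P_t}(G)\cdot kt(1-t)}$ in absolute value. ∎

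A *chain* is a sequence of moves, each starting with the law of the records at which the previous one ends. Its *prior* picks a move uniformly, picks $t$ with density $1/(\pi\sqrt{t(1-t)})$, and samples from $\mathcal P_t$.

**Lemma 15.** Consider a chain of $N$ moves of cost at most $c$, and datasets of $m_0$ blocks drawn independently from its prior. Let an algorithm with output $g\in[0,1]^{m_0}$ be $(4,\delta_0)$-DP under replacement of a user, where $\delta_0m_0=O(1)$. Suppose that, for every $j$, drawing block $j$ instead from the start of the chain gives $\mathbb Eg_j\le1/3$, and drawing it from the end gives $\mathbb Eg_j\ge2/3$. Then $m_0=O(nN^2c^2)$.

*Proof.* Let $\zeta_j$ consist of the move, the value $t$ and the hidden variable of block $j$. Let $G_j(x)$ be the mean of $g_j$ when block $j$ is set to $x$. Integrating along the chain and applying Jensen's inequality gives
$$1/3\le\pi Nc\sqrt{\mathbb E\operatorname{Var}(G_j\mid\zeta_j)}.$$
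Let $D_{ij}$ be $G_j$ minus its conditional mean given $\zeta_j$ and the records of all users but $i$. Put $V_i=\sum_j\mathbb ED_{ij}^2$. The Efron–Stein inequality [2, Theorem 3.1] says that $\mathbb E\operatorname{Var}(G_j\mid\zeta_j)\le\sum_i\mathbb ED_{ij}^2$. Therefore
$$\sum_iV_i\ge\frac{m_0}{(3\pi Nc)^2}.$$

It remains to show that $V_i=O(1)$. Let $\Gamma=\sum_jg_jD_{ij}$, so that $\mathbb E\Gamma=\sum_j\mathbb E[G_jD_{ij}]=V_i$.

Redraw all the records of user $i$ given the $\zeta_j$, and let $g'$ be the output on the new dataset. Put $\Gamma'=\sum_jg_j'D_{ij}$, with the original $D_{ij}$. Given $g'$, the $\zeta_j$ and the other users' records, the variables $D_{i1},\dots,D_{im_0}$ are independent and centered. Hence $\mathbb E\Gamma'^2\le V_i$.

Both $\Gamma$ and $\Gamma'$ are at most $m_0$. Condition on the two datasets and apply privacy to their positive parts. This gives $V_i\le e^4\sqrt{V_i}+\delta_0m_0$, so $V_i=O(1)$. ∎

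### 5.2 Hard Instances

All our curves have the form $(0,y(t))$. Let $H=20Ar$. A *skeleton* is a sequence of bumps, of which the $j$th rises monotonically from 0 to a height $H_j\in[H,2H]$ and falls monotonically back to 0.

**Lemma 16.** There is a rule that, given any curve within Fréchet distance $H/10$ of a skeleton, estimates every $H_j$ to within $H/10$.

*Proof.* Scan the second coordinate of the given curve. Open an excursion when it reaches $2H/3$, and close the excursion when it next falls to $H/3$. Report the maximum over the $j$th excursion.

Parameterize the two curves so that they stay within $\eta$ of each other, where $H/10<\eta<H/6$. No excursion is open at a valley of the skeleton, and one is open at each peak. While the skeleton is monotone, the given curve moves in the opposite direction by at most $2\eta<H/3$. Thus no excursion closes during an ascent or opens during a descent.

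The $j$th excursion therefore lies within the $j$th bump and contains its peak. Its maximum is within $\eta$ of $H_j$. Let $\eta$ tend to $H/10$. ∎

*Proof of Theorem 13.* A block consists of $2K$ windows, where $K=\lceil c_1A\rceil$ for a large constant $c_1\ge80$. There are $m_0=\lfloor m/(2K)\rfloor$ blocks, after which the curve rests at the origin. If $m_0=0$, then $m=O(A)$ and we are done. Otherwise $m=O(Am_0)$.

For each model we build a chain whose records come from admissible curves within $r$ of a bump. The bump has height $H$ at the start of the chain and $2H$ at the end. With probability $3/4$, the algorithm's output is then within $(A+1)r\le H/10$ of a skeleton. Take the estimates $\hat H_j$ of Lemma 16, with missing estimates set to $H$, and let $g_j$ be $(\hat H_j-H)/H$ clipped to $[0,1]$. Its mean is at most $0.325$ at the start and at least $0.675$ at the end, as Lemma 15 requires.

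For independent offsets, replacing a user takes two neighboring steps, so the privacy hypothesis of Lemma 15 also holds. For the other models, divide the users into $\lceil n\epsilon\rceil$ groups of size at most $2/\epsilon$, and give all members of a group the same record. This preserves the model, and the algorithm is $(4,4e^4\delta/\epsilon)$-DP under replacement of a group. In those three cases, $n$ below denotes the number of groups.

*A family of curves.* Fix a smooth, even, unimodal function $\psi_0$ supported on $[-1,1]$, with $\psi_0(0)=1$. On a block $[0,2K]$, let $\psi(t)=\psi_0(t/K-1)$ and
$$y(t)=\psi(t)\big(H+h(q+\chi(t))\big).\tag{7}$$
Here $h=H/Q\le r$ for an integer $Q$, the level $q$ lies in $\{0,\dots,Q-1\}$, and $\chi$ takes values in $[0,1]$. This curve is within $h$ of a bump.

Take $s=1$ outside the steady model. The first $s$ derivatives of $\psi$ are $O(1/K)$, and $H/K\le20r/c_1$. By the Leibniz rule, $y$ is admissible provided that the first $s$ derivatives of $h\chi$ are at most a small constant times $r$.

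*Arbitrary and ordered offsets.* Let $o_q=0$ for even $q$ and $o_q=1/2$ for odd $q$. A user *at level $q$* uses offset $o_q$ throughout the block and reports the values of $\psi(t)(H+hq)$.

Any mixture of users at levels $q$ and $q+1$ is consistent with (7). To see this, take $\chi$ to be the triangular wave of period 1 with $\chi(o_q)=0$ and $\chi(o_{q+1})=1$. We may choose $h=\Theta(r)$, so $Q=O(A)$.

For arbitrary offsets, pass from each level to the next by one flip of all users. Then $N^2c^2=O(A^2n)$, and Lemma 15 gives $m=O(A^3n^2)$.

For ordered offsets, flip one user at a time. Use the order $n,\dots,1$ when offsets increase, and the order $1,\dots,n$ when they decrease. The offsets remain nondecreasing in $i$. Now $N=Qn$ and $c=1$, so $m=O(A^3n^3)$.

*Steady offsets.* User $i$ has offset $(i-1)/n$, and at level $q$ again reports the values of $\psi(t)(H+hq)$. Any mixture of levels $q$ and $q+1$ is consistent with (7). Take $\chi$ of period 1, with a smooth bump of width $1/n$ and height 1 centered at the offset of each user at level $q+1$.

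The first $s$ derivatives of $\chi$ are $O(n^s)$, so we may choose $h=\Theta(r/n^s)$ and $Q=O(An^s)$. One flip of all users per level gives $N^2c^2=O(A^2n^{2s+1})$. Hence $m=O(A^3n^{2s+2})$.

*Independent offsets, with timestamps.* In (7), let $\chi$ be piecewise linear, with values in $\{0,1\}$ at knots spaced $1/(2n)$ apart. We may choose $h=\Theta(r/n)$, so $Q=O(An)$. Pass from each level to the next by two hidden flips. The first raises the odd knots from 0 to 1, and the second raises the even knots.

A knot affects only the open interval of length $1/n$ centered at it. These intervals are disjoint for knots of the same parity. Let $E_a$ be the event that the interval of knot $a$ contains no sampling time of the block. Its probability is at least $(1-1/n)^n\ge1/4$, and on this event the records do not depend on that knot.

The sampling times are independent. Each misses two disjoint intervals of probabilities $p$ and $p'$ with probability $1-p-p'\le(1-p)(1-p')$. So no two of the events are positively correlated.

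Each flip involves $O(An)$ knots, and $N=O(An)$. Therefore $N^2c^2=O(A^3n^3)$ and $m=O(A^4n^4)$.

*Independent offsets, without timestamps.* Here we take $y$ piecewise linear with knots at the integers. Start from the symmetric tent of height $H$ on $[0,2K]$. Raise its height to $2H$ in $4nK$ steps of size $h=H/(4nK)$. Each step consists of two hidden flips, which move first the odd knots and then the even knots to their positions on the next tent.

A knot moves by at most $h$. Consecutive knot values therefore always differ by at least $H/(2K)$ and at most $2H/K+h\le r$. A sample is uniform between two consecutive knot values. Moving one of them changes the law of the sample by at most $2Kh/H=1/(2n)$ in total variation.

Knot $a$ affects two windows, and these pairs of windows are disjoint for knots of the same parity. The two possible laws of a user's samples in this pair are within $1/n$ in total variation. They can thus be written as $(1-1/n)\nu+(1/n)\nu_{\omega_a}$, with a common component $\nu$.

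Let $E_a$ be the event that all users draw from the common component. These events are independent and have probability $(1-1/n)^n\ge1/4$. Given $E_a$, the law of the records does not depend on $\omega_a$. We have $N=8nK$ and $c^2=O(K)$, so $N^2c^2=O(A^3n^2)$ and $m=O(A^4n^3)$. ∎

The second term of (5) is necessary for the same reason. Set all offsets to zero, and use (7) with $\chi=0$ and $h=\Theta(\sigma)$, where $h\le\sigma$. A user at level $q+1$ is then explained by measurement error. One flip of all users per level gives $m=O(A^3(r/\sigma)^2(n\epsilon)^2)$.

## 6 Conclusions

When trajectories are exact samples of a route, the $\sqrt m$ cost of private aggregation comes from adversarial timing. Ordered, steady and independent timing each lower the exponent, and we determined it in every case.

Our results are asymptotic, and we have run no experiments. The constants and logarithmic factors are large, so we claim no practical gain at the trajectory lengths tested in [15]. In particular, our first algorithm depends polylogarithmically on $R/r$, whereas theirs depends on it doubly logarithmically.

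For independent offsets, our bounds match for error $O(r)$ and constant $\epsilon$. The exact dependence on $\epsilon$, the trade-off at larger errors, and the effect of smoothness in that model remain open.

## A Proof of Lemma 3

After an affine change of variables, the two distributions are $P'=\mathcal N(0,I)$ and $P=\mathcal N(\xi,\operatorname{diag}(1-\phi_a))$. Here $\phi_a\ge0$, $\Phi=\sum_a\phi_a\le\epsilon/(64\Lambda)$ and $\|\xi\|\le\epsilon/(8\sqrt\Lambda)$. With $z=y-\xi$,
$$\ln\frac{P(y)}{P'(y)}=-\frac12\sum_a\ln(1-\phi_a)-\frac12\sum_a\frac{\phi_az_a^2}{1-\phi_a}+\langle\xi,z\rangle+\frac12\|\xi\|^2.$$
It suffices to show that, in each direction, the privacy loss exceeds $\epsilon/2$ with probability at most $\delta$.

Under $P$, the loss is at most $\Phi+\langle\xi,z\rangle+\|\xi\|^2/2$. The middle term is at most $\|\xi\|\sqrt{2\Lambda}$, except with probability $\delta/2$. The total is then below $\epsilon/2$.

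Under $P'$, use $z_a^2\le2y_a^2+2\xi_a^2$ and $\phi_a\le1/2$ to get
$$\ln\frac{P'(y)}{P(y)}\le2\sum_a\phi_ay_a^2-\langle\xi,y\rangle+\frac32\|\xi\|^2.$$
If $\Phi>0$, Jensen's inequality gives
$$\mathbb E\exp\Big(\frac1{4\Phi}\sum_a\phi_ay_a^2\Big)\le\mathbb E\,e^{y_1^2/4}=\sqrt2.$$
Hence $\sum_a\phi_ay_a^2\le8\Phi\Lambda$, except with probability $\delta/2$. The same bound is trivial if $\Phi=0$. With probability at least $1-\delta$, the loss is therefore at most
$$16\Phi\Lambda+\|\xi\|\sqrt{2\Lambda}+\tfrac32\|\xi\|^2\le\Big(\frac14+\frac{\sqrt2}8+\frac3{128}\Big)\epsilon<\frac\epsilon2.\qquad∎$$
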